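# The Exact Size Exponent of Finite Planners in Layered Multirate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a layered control architecture, a planner searches over a simplified model and a tracking controller executes the result. We determine how small a finite model can be. For a fixed mission time and initial state, we require two things. Every plan must be executable within output precision $\varepsilon$ under the input constraints. Every trajectory that uses a fraction $\theta$ of the input set must lie within $\varepsilon$ of a plan. For $\theta$ below an explicit threshold, we prove that the smallest such planner has $\varepsilon^{-d+o(1)}$ states per step, where $d$ is a rational number given in closed form. The result covers all linear time-invariant systems with arbitrary outputs, nonlinear systems with a global relative-degree normal form, and equiregular, strongly accessible control-affine systems with full-state output. The threshold is always positive, and it equals one when all input channels have the same relative degree. The lower bound holds for every $\theta>0$, planning rate and tracking controller. It is attained by planners that update different directions at different rates. The exponent $d$ can be much smaller than the state dimension, and it can also be larger.

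## 1 Introduction

A layered architecture divides the control of a constrained system between a planner, which works with a simple model, and a tracking controller, which works with the true dynamics [2]. For a given pair of linear models, Stamouli, Tsiamis, Morari and Pappas [1] design the tracking controller and tighten the planning constraints so that the combination is safe. They leave open how the higher-layer model should be chosen, and how its complexity trades against the cost of planning. Safety alone cannot decide this, since a model with very few trajectories is easy to track. We therefore ask how small the model can be if it must also retain what the system can do.

Gridding an $n$-dimensional state space suggests $\varepsilon^{-n}$ states for precision $\varepsilon$. We show that the correct exponent is a different invariant, which we call the *planning dimension* $d$. We work on a fixed horizon and treat two classes of systems. The first has a linear core and contains every linear system. The second consists of equiregular nonlinear systems with full-state output, including nonholonomic ones. The contributions are as follows:

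- We construct multirate planners with $\varepsilon^{-d+o(1)}$ states per step, together with causal tracking controllers, when a fixed share of the input set is reserved for tracking. For the first class the size is $O(\varepsilon^{-d})$, and for linear systems the controller is linear.
- We prove that no finite planner has a smaller exponent, even if the tracking controller sees the whole plan in advance. We also determine the exponent of the entire search graph.
- We quantify what the tracking layer saves. For a minimal single-input single-output linear system of relative degree $r$, we have $d=(r+1)/2$ whatever the order. Without a tracking layer, each zero raises the exponent by more than one.

For the six-state robot of [1], $d=4$. A three-state unicycle with full-state output also has $d=4$. Proofs are collected in Appendix A.

**Related Work.** Simulation functions and interfaces for layered design go back to Girard and Pappas [3]. Recent extensions treat stochastic [4], nonlinear [5] and data-driven [6] settings. These works certify or construct a higher-layer model and do not bound its size from below. Symbolic models [7] and kinodynamic lattices and roadmaps [8, 9] give upper bounds for particular constructions. Jean and Prandi [10] study the complexity of following a single curve.

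For pure integrator chains, our upper bound is essentially known. It is the count of polynomial pieces of Kolmogorov and Tikhomirov [11], put in graph form by Arias-Castro, Efros and Levi [12]. The closest lower bound is that of Delimpaltadakis and Gleizer [13], who apply rate-distortion theory to abstractions of autonomous systems. Their setting has no inputs and no tracking layer.

Our lower bound labels each planner state by extreme values over the histories that reach it. This device comes from streaming lower bounds for approximate counting [14, 15]. We combine it with a counting argument across many time scales. We also use the structural decomposition of linear systems [16, 17] and standard sub-Riemannian estimates [18, 19].

**Notation.** $\mathbb B$ is the Euclidean unit ball, and $[z]_\rho$ rounds each entry of $z$ to a nearest multiple of $\rho$. We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y\lesssim X$. Implicit constants may depend on the system, the mission time and $\theta$, but never on $\varepsilon$ or the planner.

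## 2 Problem Formulation

The lower layer is a smooth system

$$\Sigma:\quad \dot x=f_0(x)+F(x)u,\qquad x(0)=x_0\in\mathbb R^n,\qquad F=[f_1,\dots,f_m],$$

whose output $y\in\mathbb R^p$ is a function of $x$. The input set $\mathcal U$ is compact and convex, with $0$ in its interior. A trajectory is *admissible* if its input is measurable with values in $\mathcal U$. We assume that admissible trajectories exist on $[0,T]$ and stay in a compact set $\mathcal X$.

**Definition 1 (Finite Planner).** A finite planner divides $[0,T]$ into half-open intervals of length $T_H$, with the last one closed and possibly shorter. Each interval has a finite set of *modes*, and each mode carries a reference signal $\bar y$ on that interval. A relation specifies which modes may succeed which. A *plan* is an allowed sequence of modes over the whole mission. Modes that lie on no plan are discarded.

Let $\mathcal Q(t)$ be the set of modes at time $t$. The *size* of the planner is $\max_t|\mathcal Q(t)|$, and its *total size* is the number of modes summed over all intervals. A mode can be read as a state-input pair of the higher layer. No structure is imposed on modes or references, and $T_H$ is free. A trajectory *follows* a plan on an interval if $\|y-\bar y\|\le\varepsilon$ there.

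**Definition 2 (Faithful Planner).** Let $\theta\in(0,1)$. A planner is $(\varepsilon,\theta)$-*faithful* if it is:

i) *sound*: every plan is followed on $[0,T]$ by an admissible trajectory;

ii) *complete*: every trajectory with inputs in $\theta\mathcal U$ follows some plan on $[0,T]$.

These conditions express what constraint tightening requires. Given safe sets $\mathcal Y(t)$, search for a plan with $\bar y(t)+\varepsilon\mathbb B\subseteq\mathcal Y(t)$. Soundness makes any such plan safely executable. Completeness guarantees that one exists whenever the mission is feasible with inputs in $\theta\mathcal U$ and clearance $2\varepsilon$. Taking $\mathcal Y$ to be a tube shows that both conditions are necessary for these guarantees to hold for all $\mathcal Y(\cdot)$.

**Problem 1 (Smallest Planner).** Let $N(\varepsilon,\theta)$ and $S(\varepsilon,\theta)$ be the least size and least total size of an $(\varepsilon,\theta)$-faithful planner. Determine their growth as $\varepsilon\to0$, and attain it with a causal tracking controller.

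## 3 The Planning Dimension

We attach two exponents to each direction $g_j$ that the planner must resolve. In time $\tau$, the inputs can move the state by about $\tau^{w_j}$ along $g_j$. The lower layer tolerates a modeling error of about $\varepsilon^{a_j}\tau$ along $g_j$. The period at which these quantities meet will be the update period of that direction.

### 3.1 Systems with a Linear Core

**Assumption A.** In global coordinates $x=(\xi,\zeta)$, and up to a linear change of outputs,

$$
\begin{aligned}
&\dot\xi^i_k=\xi^i_{k+1}+E^i_ky\ \ (k<r_i),\qquad \dot\xi^i_{r_i}=v_i, &&1\le i\le m_0,\\
&\dot\xi^i=v_i, &&m_0<i\le m,\\
&\dot\xi^o=A_o\xi^o+E_oy,\qquad \dot\zeta=\varphi(x),\\
&y=(\xi^1_1,\dots,\xi^{m_0}_1,C_o\xi^o),\qquad v=\alpha(x)+\beta(x)u.
\end{aligned}
\tag{1}
$$

Here $m_0\ge1$, $\beta(x)$ is invertible, and $(C_o,A_o)$ is observable. The *core*, written $\dot\xi=A\xi+Bv$, $y=C\xi$ with $\xi\in\mathbb R^\nu$, is controllable.

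Every linear system with a nonzero transfer function reduces to this form. Subtract the free response, restrict to the controllable subspace, and remove redundant inputs and outputs. Then (1) is the special coordinate basis [16, 17], with the directly actuated coordinates of its output-nulling part listed as $\xi^i$, $i>m_0$. The form also includes nonlinear systems in global Byrnes–Isidori normal form. The hidden dynamics $\zeta$ need not be stable.

Assign exponents to each coordinate vector $e$ of the core:

| Coordinate | $a(e)$ | $\sigma(e)$ |
|---|---|---|
| $\xi^i_k$ | $1-k/r_i$ | $1/r_i$ |
| $\xi^i$, $i>m_0$ | $0$ | $0$ |
| entry of $\xi^o$ | $1$ | $0$ |

Set $\mathcal F_a=\operatorname{span}\{e:a(e)\le a\}$ and $\mathcal R_w=\operatorname{im}[B,AB,\dots,A^{w-1}B]$. Any two flags of subspaces have a common adapted basis. Hence there is a basis $g_1,\dots,g_\nu$, with labels $a_j$ and $w_j$, such that

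$$\mathcal F_a=\operatorname{span}\{g_j:a_j\le a\},\qquad \mathcal R_w=\operatorname{span}\{g_j:w_j\le w\}.$$

The labels are determined by the numbers $\dim(\mathcal F_a\cap\mathcal R_w)$. Since $\mathcal F_0=\mathcal R_1$, we take $g_1,\dots,g_m$ to be the columns of $B$, called the *input coordinates*. Define

$$s_j=\sigma(g_j)\quad(j\le m),\qquad s_j=\frac{a_j}{w_j-1}\quad(j>m).$$

**Lemma 1 (Compatible Basis).** The basis can be chosen so that:

i) $g_j$ involves only coordinates $e$ with $a(e)\le a_j$ and $\sigma(e)\le s_j$, and it involves no input coordinate if $j>m$;

ii) in this basis, $(A^q)_{jl}\ne0$ implies $a_j\le a_l+qs_j$;

iii) $\max_js_j$ is attained at some $j\le m$.

Group the input channels by their value of $s_j$. For $\mathcal V\subseteq\mathbb R^m$, let $\operatorname{prod}(\mathcal V)$ be the product of its projections onto these groups. Define

$$\theta_*=\max\{\theta\le1:\ \theta\operatorname{prod}(\beta(x)\mathcal U)\subseteq\beta(x)\mathcal U\ \text{ for all }x\in\mathcal X\}.$$

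Compactness gives $\theta_*>0$. We have $\theta_*=1$ if there is one group, or if the constraints do not couple different groups.

### 3.2 Nonlinear Systems with Full-State Output

Let $\mathcal R_w(x)$ be the span at $x$ of the iterated Lie brackets of $f_0,\dots,f_m$ of length at most $w$, excluding $f_0$ itself.

**Assumption B.** The output is $y=x$, and $f_1,\dots,f_m$ are pointwise independent. Each $\mathcal R_w(x)$ has constant dimension on $\mathbb R^n$ (equiregularity), and equals $\mathbb R^n$ for large $w$ (strong accessibility).

Choose a smooth frame $g_1(x),\dots,g_n(x)$ with $g_j=f_j$ for $j\le m$ and $\mathcal R_w=\operatorname{span}\{g_j:w_j\le w\}$. Set

$$(a_j,s_j)=(0,1)\quad(j\le m),\qquad (a_j,s_j)=\Big(1,\frac1{w_j-1}\Big)\quad(j>m).$$

In this case we write $\xi=x$, $\nu=n$ and $\theta_*=1$.

**Definition 3 (Planning Dimension).** Under either assumption,

$$d=\sum_{j=1}^{\nu}w_js_j=\sum_{j=1}^\nu(a_j+s_j),\qquad s=\max_js_j.$$

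In particular, the Byrnes–Isidori form with vector relative degree $(r_1,\dots,r_m)$ and Assumption B give, respectively,

$$d=\sum_{i=1}^m\frac{r_i+1}{2},\qquad\qquad d=n+\sum_{j>m}\frac1{w_j-1}.$$

## 4 Multirate Planners with Guaranteed Precision

We begin with the tracking controller under Assumption A. For each chain, choose $\kappa^i_k$ so that $z^{r_i}+\sum_k\kappa^i_kz^{k-1}$ is Hurwitz. Define the gain $K$ by

$$(K\delta)_i=-\sum_k\kappa_k^i\,\varepsilon^{(k-1)/r_i-1}\delta^i_k\quad(i\le m_0),\qquad (K\delta)_i=0\quad(i>m_0).$$

Call a right-continuous signal $D$ of bounded variation, with $D(0^-)=0$, $\lambda$-*small* if

$$|D_e(t)-D_e(t')|\le\lambda\,\varepsilon^{a(e)}\big(|t-t'|+\varepsilon^{\sigma(e)}\big)$$

for every coordinate $e$ and all $t,t'\in\{0^-\}\cup[0,T]$.

**Lemma 2 (Rejection of Planning Errors).** Let $\varepsilon\le1$ and let $D$ be $\lambda$-small. If $\mathrm d\delta=(A+BK)\delta\,\mathrm dt+\mathrm dD$ and $\delta(0^-)=0$, then on $[0,T]$,

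$$\|\delta\|+\|K\delta\|\lesssim\lambda,\qquad \|C\delta\|\lesssim\lambda\varepsilon.$$

We now build a planner whose rounding errors are small in this sense. Work in the basis of Lemma 1 and fix a small $\gamma>0$. Let $\tau_j$ be the largest number of the form $T2^{-i}$ not exceeding $\gamma\varepsilon^{s_j}$. Define $\tau_0$ in the same way with $s_0=0$. Put $\rho_j=\gamma\tau_j\varepsilon^{a_j}$ and $T_H=\min_j\tau_j$.

The planner stores registers $z_j\in\rho_j\mathbb Z$ and a coarse copy $\bar\zeta$ of the hidden state. Its inputs $\bar v_j\in\gamma\mathbb Z$, $j\le m$, change only at multiples of $\tau_j$. Let $t_j$ be the last multiple of $\tau_j$ not exceeding $t$. Let $M(t)$ be the matrix whose $j$-th row is the $j$-th row of $e^{-A(t-t_j)}$. The planned state and reference are

$$\bar\xi(t)=M(t)^{-1}z(t),\qquad \bar x=(\bar\xi,\bar\zeta),\qquad \bar y=C\bar\xi.$$

Start from $\bar\xi(0^-)=\xi(0)$ and $\bar\zeta(0)=[\zeta(0)]_{\gamma\tau_0}$. The only updates are

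$$
\begin{aligned}
z_j(t)&=[\bar\xi_j(t^-)]_{\rho_j}+\tau_j\bar v_j(t), &&t=0,\tau_j,2\tau_j,\dots,\\
\bar\zeta(t)&=[\bar\zeta(t^-)+\tau_0\varphi(\bar x(t^-))]_{\gamma\tau_0}, &&t=\tau_0,2\tau_0,\dots,
\end{aligned}
\tag{2}
$$

where the input term is absent for $j>m$. For a fixed $\theta'\in(\theta/\theta_*,1)$, the input constraint is propagated to the planner as

$$\bar v(t)\in\alpha(\bar x(t))+\theta'\beta(\bar x(t))\,\mathcal U,\qquad t=0,T_H,2T_H,\dots\tag{3}$$

The modes are the triples $(z,\bar\zeta,\bar v)$ reachable under (2) and (3). The tracking controller is

$$u=\beta(x)^{-1}\big(\bar v+K(\xi-\bar\xi)-\alpha(x)\big).\tag{4}$$

**Theorem 1 (Multirate Lattice Planner).** Suppose Assumption A holds and $\theta<\theta_*$. For sufficiently small fixed $\gamma$ and all $\varepsilon\le1$, the planner (2)–(3) is $(\varepsilon,\theta)$-faithful. Under (4), the system follows every plan with $u\in\mathcal U$ at all times. The size is $O(\varepsilon^{-d})$, the total size is $O(\varepsilon^{-d-s})$, and each mode has $O(1)$ successors.

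Under Assumption B the frame varies with the state. We replace the lattice by nested nets, one for each time scale.

**Theorem 2 (Multirate Net Planner).** Suppose Assumption B holds and $\theta<1$. There are $(\varepsilon,\theta)$-faithful planners of size at most $\varepsilon^{-d-o(1)}$ and total size at most $\varepsilon^{-d-1-o(1)}$. Their plans can be followed by a controller that sees only the current and previous modes.

## 5 A Lower Bound for Arbitrary Planners

The modes of an arbitrary planner need not represent states. The next lemma shows that a sound planner nevertheless integrates the dynamics, with a limited budget of rounding error. Let $\omega_j(\xi)$ be the dual frame of $g_j(\xi)$, which is constant under Assumption A. Put $b_j=s_j$ for $j\le m$, put $b_j=a_j$ for $j>m$, and let $I=[T/4,3T/4)$.

**Lemma 3 (Sound Planners Are Integrators).** Under Assumption A or B, consider a sound planner. There are points $c(t,q)\in\mathbb R^\nu$, for $t\in I$ and $q\in\mathcal Q(t)$, with the following property. If an admissible trajectory follows a plan $q(\cdot)$ on $[0,T]$, then the errors $\eta_j(t)=\omega_j(\xi(t))\big(c(t,q(t))-\xi(t)\big)$ satisfy

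$$|\eta_j(t)|\lesssim\varepsilon^{b_j},\qquad \eta_j(t')-\eta_j(t)\ge-O\big(\varepsilon^{a_j}(t'-t+\varepsilon)\big)\quad\text{for }t<t'.\tag{5}$$

A random input moves the state faster than this budget can compensate, over a whole range of time scales. Each of these scales forces additional modes.

**Theorem 3 (Size of Any Faithful Planner).** Under Assumption A or B, and for every fixed $\theta\in(0,1)$,

$$N(\varepsilon,\theta)\ge\varepsilon^{-d+o(1)},\qquad S(\varepsilon,\theta)\ge\varepsilon^{-d-s+o(1)}.$$

## 6 The Smallest Planner

Theorems 1–3 together solve Problem 1 for $\theta<\theta_*$.

**Theorem 4 (Exact Size Exponent).** Suppose Assumption A or B holds, and fix $T$, $x_0$ and $\theta\in(0,\theta_*)$. Then

$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon,\theta)}{\log(1/\varepsilon)}=d,\qquad \lim_{\varepsilon\to0}\frac{\log S(\varepsilon,\theta)}{\log(1/\varepsilon)}=d+s.$$

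Both limits are attained by one family of planners with causal tracking controllers.

Thus previewing the plan does not improve the exponent, and hidden dynamics affect only the constant. The second fact is a benefit of layering. Call a planner *single-layer* if each mode also carries an input segment with values in $\mathcal U$, and applying these segments makes $\Sigma$ follow the plan.

**Corollary 1 (Value of the Tracking Layer).** Let $\Sigma$ be a minimal single-input single-output linear system of order $n$ and relative degree $r$, and fix $\theta\in(0,1)$. There are faithful planners of size $O(\varepsilon^{-(r+1)/2})$. Every faithful single-layer planner has size at least $\varepsilon^{-d'+o(1)}$, where

$$d'=\frac{r+1}2+\sum_{k=r}^{n-1}\Big(1+\frac1k\Big).$$

## 7 Case Study: Models for Mobile Robots

The table evaluates Definition 3 for several systems.

| System | Output | $n$ | $d$ |
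|---|---|---|---|
| Planar triple integrator of [1] | position | 6 | 4 |
| Unicycle | full state | 3 | 4 |
| Car in chained form | full state | 4 | 11/2 |
| $\dot y_1=u_1,\ \dot y_2=z,\ \ddot z=u_2$ | $(y_1,y_2)$ | 4 | 3 |
| $\dot y_1=u_1,\ \dot y_2=z+y_1,\ \ddot z=u_2$ | $(y_1,y_2)$ | 4 | 10/3 |

The last two systems have the same chain lengths. The coupling raises $d$ because the planner must integrate a fast signal into a slow chain.

The planner in [1] omits the robot's acceleration. To see when this is the right choice, we let $\theta$ vary with $\varepsilon$.

**Proposition 1 (Size, Precision and Authority).** Let $y^{(r)}=u\in[-1,1]^p$ and $x_0=0$. Uniformly in $\theta\in(0,1/2]$ and small $\varepsilon$,

$$N(\varepsilon,\theta)\asymp\prod_{k=0}^{r-1}\max\{1,\ \theta\,\varepsilon^{k/r-1}\}^p.$$

The $k$-th factor counts the values of $y^{(k)}$ that must be distinguished. For $r=3$, the acceleration factor is bounded exactly when $\theta\lesssim\varepsilon^{1/3}$. The velocity factor is bounded exactly when $\theta\lesssim\varepsilon^{2/3}$. Dynamic, kinematic and geometric resolutions are therefore optimal in successive ranges of authority.

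## 8 Discussion and Future Work

For the two classes considered, the exponents $(a_j,s_j)$ specify which directions a smallest planner stores, at what resolution, and at what rate.

Several cases remain open. We do not determine the exponent for $\theta_*\le\theta<1$, where the input constraint couples channels of different speeds. Nonlinear systems with partial outputs are covered only under Assumption A. Our constants may grow quickly with $T$ and $n$. Finally, the lower bound concerns one model that serves all time-varying safe sets and receives no feedback from the lower layer. It does not apply to search methods that build a different graph for each task.

## References

[1] C. Stamouli, A. Tsiamis, M. Morari, and G. J. Pappas, "Layered multirate control of constrained linear systems," arXiv:2504.10461, 2025.

[2] N. Matni, A. D. Ames, and J. C. Doyle, "Towards a theory of control architecture: A quantitative framework for layered multi-rate control," arXiv:2401.15185, 2024.

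[3] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, 2009.

[4] C. Stamouli, A. Tsiamis, and G. J. Pappas, "Layered control of partially observed stochastic systems," arXiv:2604.11956, 2026.

[5] Z. Niu, A. Girard, and G. Scarciotti, "Approximate simulation-based hierarchical control of nonlinear systems," arXiv:2604.20509, 2026.

[6] B. Samari, H. Sandberg, K. H. Johansson, and A. Lavaei, "From noisy data to hierarchical control: A model-order-reduction framework," arXiv:2603.25057, 2026.

[7] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, 2008.

[8] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, 1993.

[9] E. Schmerling, L. Janson, and M. Pavone, "Optimal sampling-based motion planning under differential constraints: The driftless case," arXiv:1403.2483, 2014.

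[10] F. Jean and D. Prandi, "Complexity of control-affine motion planning," arXiv:1309.2571, 2013.

[11] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[12] E. Arias-Castro, B. Efros, and O. Levi, "Networks of polynomial pieces with application to the analysis of point clouds and images," arXiv:0709.0258, 2007.

[13] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[14] M. Ajtai et al., "The white-box adversarial data stream model," in *Proc. PODS*, 2022.

[15] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149, 2024.

[16] A. S. Morse, "Structural invariants of linear multivariable systems," *SIAM J. Control*, vol. 11, 1973.

[17] P. Sannuti and A. Saberi, "Special coordinate basis for multivariable linear systems: Finite and infinite zero structure, squaring down and decoupling," *Int. J. Control*, vol. 45, 1987.

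[18] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[19] F. Jean, *Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning*, Springer, 2014.

[20] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

## Appendix A: Proofs

Under Assumption A, we compose $\alpha,\beta,\varphi$ with the projection onto a ball containing $\mathcal X$ in its interior. Admissible trajectories are unchanged, and $\alpha,\beta,\beta^{-1},\varphi$ become bounded and globally Lipschitz.

### A.1 Proof of Lemma 1

Part i) is clear for $j\le m$. For $j>m$, the vector $g_j$ involves only coordinates with $a(e)\le a_j$. Suppose one of them has $\sigma(e)>s_j$. Then $e$ belongs to a chain $i$ and $e=A^{r_ia(e)}g_i$, where

$$r_ia(e)\le r_is_j(w_j-1)<w_j-1.$$

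Hence $e\in\mathcal F_{a_j}\cap\mathcal R_{w_j-1}$. Input coordinates also lie in this subspace. Deleting all these components from the $g_j$ is a unitriangular change of basis that preserves both flags. This proves i).

Inspection of (1) gives $A^qe\in\mathcal F_{a(e)+q\sigma(e)}$. Indeed, $A$ shifts a chain coordinate one place toward its output, and the stated subspace is all of $\mathbb R^\nu$ once the output is passed. By i),

$$A^qg_l\in\mathcal F_{a_l+qs_l}\cap\mathcal R_{w_l+q}.$$

So $(A^q)_{jl}\neq0$ implies $a_j\le a_l+qs_l$ and $w_j\le w_l+q$. The first inequality gives ii) if $s_l\le s_j$. Otherwise, the second gives

$$a_j=(w_j-1)s_j\le(w_l-1+q)s_j\le a_l+qs_j.$$

Finally, let $s'=\max_{l\le m}s_l$. The same inclusion gives $\mathcal R_w\subseteq\mathcal F_{(w-1)s'}$. Thus $a_j\le(w_j-1)s'$, which proves iii). ∎

### A.2 Proof of Lemma 2

Divide coordinate $e$ of $\delta$ and $D$ by $\varepsilon^{a(e)+\sigma(e)}$, and call the results $\hat\delta$ and $\hat D$. Then $\|\delta\|+\|K\delta\|\lesssim\|\hat\delta\|$ and $\|C\delta\|\lesssim\varepsilon\|\hat\delta\|$. With $h=\varepsilon^{1/r_i}$, chain $i$ obeys

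$$\mathrm d\hat\delta^i=h^{-1}\Gamma\hat\delta^i\,\mathrm dt+O(\|\hat\delta\|)\,\mathrm dt+\mathrm d\hat D^i,$$

where $\Gamma$ is a fixed Hurwitz matrix. Integration by parts gives

$$\int_{[0,t]}e^{\Gamma(t-t')/h}\,\mathrm d\hat D^i(t')=e^{\Gamma t/h}\hat D^i(t)-\int_0^t\frac{\Gamma}{h}e^{\Gamma(t-t')/h}\big(\hat D^i(t)-\hat D^i(t')\big)\,\mathrm dt'.$$

This is $O(\lambda)$, because $\|\hat D^i(t)-\hat D^i(t')\|\lesssim\lambda(1+|t-t'|/h)$. The remaining coordinates have drift $O(\|\hat\delta\|)$ and $|\hat D_e|\le\lambda(T+1)$. Hence $\|\hat\delta(t)\|\lesssim\lambda+\int_0^t\|\hat\delta\|$, and Grönwall's inequality completes the proof. ∎

### A.3 Proof of Theorem 1

Until the final count, implicit constants are independent of $\gamma$.

*Planning errors.* By Lemma 1 ii),

$$|(M-\mathrm{Id})_{jl}|\le\sum_{q\ge1}\frac{\gamma^q\varepsilon^{qs_j}}{q!}|(A^q)_{jl}|\lesssim\gamma\,\varepsilon^{a_j-a_l}.$$

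After conjugation by $\operatorname{diag}(\varepsilon^{a_j})$, the matrix $M$ is therefore $\mathrm{Id}+O(\gamma)$. It is invertible, and $M^{-1}-\mathrm{Id}$ obeys the same entrywise bound.

Consider any input sequence, whether or not it satisfies (3), and let $V=1+\sup\|\bar v\|$. Between updates, $\dot M=-MA$, so $\dot{\bar\xi}=A\bar\xi$. At an update time, let $\mathcal J$ be the set of updated registers. The rows of $M$ indexed by $\mathcal J$ become unit rows, and the other rows are continuous. The jump of $\bar\xi$ is thus

$$\sum_{j\in\mathcal J}\mu_jM^{-1}g_j,\qquad |\mu_j-\tau_j\bar v_j|\le\rho_j,$$

with $\bar v_j=0$ for $j>m$.

The vector $M^{-1}g_j-g_j$ involves only $g_l$ with $l\notin\mathcal J$. Since the periods are dyadic, these indices satisfy $s_l<s_j$. Also $|\mu_j|\le V\tau_j\varepsilon^{a_j}$. Register $j$ therefore contributes

$$\tau_j\bar v_jg_j+\sum_{l:\,s_l\le s_j}O(\gamma V\tau_j\varepsilon^{a_l})\,g_l.$$

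By Lemma 1 i), coordinate $e$ of the last sum is $O(\gamma V\tau_j\varepsilon^{a(e)})$, and it vanishes unless $\sigma(e)\le s_j$. In that case it occurs once every $\tau_j\le\varepsilon^{\sigma(e)}$ time units. For $j\le m$, the running sum of the impulses $\tau_j\bar v_j$ differs from $\int\bar v_j$ by at most $V\tau_j$. Consequently,

$$\mathrm d\bar\xi=(A\bar\xi+B\bar v)\,\mathrm dt+\mathrm dD,\qquad D\text{ is }O(\gamma V)\text{-small}.\tag{6}$$

If $V=O(1)$, then $\bar\xi$ is bounded and varies by $O(\gamma)$ over time $\gamma$. Each Euler step in (2) then has error $O(\gamma\tau_0)$, so

$$\bar\zeta(t)=\zeta(0)+\int_0^t\varphi(\bar x)+O(\gamma).\tag{7}$$

*Soundness.* Constraint (3) gives $V=O(1)$. Under (4), Lemma 2 applies to $\delta=\xi-\bar\xi$. It yields $\|\delta\|+\|K\delta\|\lesssim\gamma$ and $\|y-\bar y\|\lesssim\gamma\varepsilon$. By (7) and Grönwall's inequality, $\|x-\bar x\|\lesssim\gamma$. Hence (3) places $u$ within $O(\gamma)$ of $\theta'\mathcal U$. For small $\gamma$, we obtain $u\in\mathcal U$ and $\|y-\bar y\|\le\varepsilon$.

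*Completeness.* Let $x^*$ have inputs in $\theta\mathcal U$ and core input $v^*$. Put $\delta=\bar\xi-\xi^*$. On each block of length $\tau_j$, add the mean of $v^*_j$ on that block to the mean of $(K\delta)_j$ on the preceding block, taken as zero initially. Round the result to $\gamma\mathbb Z$ to obtain $\bar v_j$.

Let $W=\sup\|K\delta\|$, which is finite because there are finitely many updates. Then $V\lesssim1+W$, and telescoping over blocks gives

$$\Big|\int_t^{t'}(\bar v-v^*-K\delta)_j\Big|\le\gamma|t'-t|+O(\tau_j(1+W)).$$

Together with (6), this shows that $\delta$ satisfies Lemma 2 with $\lambda\lesssim\gamma(1+W)$. Thus $W\lesssim\gamma(1+W)$, so $W\lesssim\gamma$ for small $\gamma$. As before, $\|\bar y-y^*\|\le\varepsilon$ and $\|\bar x-x^*\|\lesssim\gamma$.

It remains to check (3). Channels in one group are averaged over the same block, and $x^*$ varies by $O(\gamma)$ on every block. By convexity, $\bar v(t)$ lies within $O(\gamma)$ of

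$$\alpha(x^*(t))+\theta\operatorname{prod}(\beta(x^*(t))\mathcal U)\subseteq\alpha(x^*(t))+(\theta/\theta_*)\beta(x^*(t))\mathcal U.$$

Since $\theta/\theta_*<\theta'$, constraint (3) holds for small $\gamma$.

*Size.* Now fix $\gamma$. The variables $z,\bar\zeta,\bar v$ are bounded, and the last two take $O(1)$ values. Register $z_j$ takes $O(\varepsilon^{-a_j-s_j})$ values. A successor is determined by the new value of $\bar v$, and there are $O(\varepsilon^{-s})$ steps. ∎

### A.4 Small-Time Geometry

Under Assumption B, consider $X_0=\partial_t+f_0$ and $X_i=f_i$ on $\mathbb R\times\mathbb R^n$. These fields are bracket generating and equiregular. The frame $X_0,g_1,\dots,g_n$ is adapted, with weights $1,w_1,\dots,w_n$. Define the charts

$$\Phi_\xi(z_0,z)=e^{z_0X_0}e^{z_1g_1}\cdots e^{z_ng_n}(0,\xi),$$

and let $\operatorname{Box}(h)=\{|z_0|\le h,\ |z_j|\le h^{w_j}\}$. The coordinate $z_0$ is time. We use two standard properties of these privileged coordinates [18], [19, Ch. 2]. Both hold uniformly for $\xi$ in a compact set and small $h$.

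**(F1)** The sub-Riemannian ball of radius $h$ about $(0,\xi)$ lies between the images of $\operatorname{Box}(h/c_0)$ and $\operatorname{Box}(c_0h)$, for a constant $c_0$.

**(F2)** In the coordinates $(z_0/h,z_j/h^{w_j})$, the fields $hX_i$ extend smoothly in $(\xi,h)$ to $h=0$. The limiting fields are homogeneous and bracket generating, and their flows are polynomial.

These facts and the next lemma also apply to a controllable linear core.

**Lemma 4 (Random Inputs).** Fix a cube $\mathcal V\subset\mathbb R^m$ centered at $0$ and a number $\kappa>0$. There are $h_0>0$ and a random input $\tilde u:[0,1]\to\mathcal V$ with the following property. For each initial state in a given compact set and each $h\le h_0$, there is an event of probability at least $1-\kappa$ on which the state reached at time $h$ under $\tilde u(\cdot/h)$ has density $O(\prod_jh^{-w_j})$.

*Proof.* Take inputs with $k$ constant pieces. Choose their values uniformly in $\mathcal V^k$ and their durations uniformly in the simplex.

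Fix an initial state. By Krener's theorem [20], the set reachable by a bracket-generating family with piecewise constant inputs has nonempty interior. Apply this to the limiting system in (F2). By homogeneity, its reachable set at time $1$ has nonempty interior. By Sard's theorem, the endpoint map has full rank somewhere for some $k$. The map is polynomial, so it has full rank almost everywhere. This persists for larger $k$ and nearby initial states. By compactness, one $k$ serves all initial states.

For a fixed initial state, cover probability at least $1-\kappa$ by finitely many small parameter balls around full-rank points. On each ball, the endpoint map, completed by suitable parameter coordinates, is a diffeomorphism with Jacobian bounded below. Its image density is therefore bounded. By (F2), the same balls work for nearby initial states and small $h$. Compactness makes the bound uniform, and undoing the scaling gives the claim. The events come from a finite list, so they can be chosen measurably in the initial state. ∎

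### A.5 Proof of Theorem 2

Fix $L$ such that every $Ls_j$ is an integer. Constants may depend on $L$. Take $\varepsilon=\Lambda^{-L}$ with $\Lambda$ a large integer, and set $H_\ell=T\Lambda^{-\ell}$ for $0\le\ell\le L$. Let $\operatorname{dist}(x,x')$ be the sub-Riemannian distance between $(0,x)$ and $(0,x')$, with balls $\mathcal B(x,h)$. The charts are uniformly bi-Lipschitz, so (F1) gives, for small $h$ and $\rho$,

$$\operatorname{vol}\big(\mathcal B(x,h)+\rho\mathbb B\big)\asymp\prod_j\max\{h^{w_j},\rho\}.\tag{8}$$

*Nets.* Let $\mathcal K$ be $\mathcal X$ if $\ell=1$, and a ball of radius $O(H_{\ell-1})$ if $\ell\ge2$. Choose a maximal family of centers $c\in\mathcal K$ whose sets $\mathcal B(c,H_\ell)+\varepsilon H_\ell\mathbb B$ are disjoint. By (8), their number is $O(\Pi_\ell)$, where

$$\Pi_\ell=\prod_j\frac{\max\{\Lambda^{-(\ell-1)w_j},\Lambda^{-L-\ell}\}}{\max\{\Lambda^{-\ell w_j},\Lambda^{-L-\ell}\}}.$$

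For $x\in\mathcal K$, maximality gives a center $c$ and points $x_1\in\mathcal B(x,H_\ell)$, $x_2\in\mathcal B(c,H_\ell)$ with $\|x_1-x_2\|\le2\varepsilon H_\ell$. Starting at $x_2$, apply the sub-Riemannian control that joins $x_1$ to $x$. The endpoint $x'$ satisfies

$$\|x'-x\|\lesssim\varepsilon H_\ell,\qquad \operatorname{dist}(x',c)\le2H_\ell.\tag{9}$$

At each multiple of $H_1$, let the level-1 centers be the net of $\mathcal X$. For $\ell\ge2$, consider a multiple $t$ of $H_\ell$ in the level-$(\ell-1)$ block starting at $t'$. For each level-$(\ell-1)$ center $c$ at $t'$, take the net of $\mathcal B(e^{(t-t')f_0}c,c_1H_{\ell-1})$. The union of these nets is the set of level-$\ell$ centers at $t$. By the triangle inequality, we can fix $c_1$ so that this ball contains every state reachable at $t$ from $\mathcal B(c,2H_{\ell-1})$ at $t'$.

Index $j$ contributes $\Lambda^{w_j}$ to $\Pi_\ell$ for $\ell\le Ls_j$. It contributes $\Lambda$ at the next level, if there is one, and $1$ afterwards. There are thus $O(\varepsilon^{-d}\Lambda^n)$ level-$L$ centers at each time.

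*The planner.* Let $T_H=h=H_L$ and $t_k=kh$. For each level-$L$ center $c$ at $t_k$, cover $\mathcal B(c,2h)$ by $O(1)$ balls of radius $\gamma h$, where $\gamma$ is a small constant. The centers of these balls are the modes, and mode $z$ has constant reference $z$.

Let $H(t)$ be the largest $H_\ell$ dividing $t$. For a large constant $c_2$, require $\|z_0-x_0\|\le c_2\varepsilon$. Allow $z_{k+1}$ after $z_k$ if

$$\big\|z_{k+1}-z_k-h\big(f_0(z_k)+F(z_k)u_k\big)\big\|\le c_2\varepsilon H(t_{k+1})\quad\text{for some }u_k\in\mathcal U.\tag{10}$$

*Soundness.* We have $\sum_kH(t_k)\le(L+1)T$. By the discrete Grönwall inequality, the inputs $u_k$ make $\Sigma$ follow the plan within $O(\varepsilon)$. Applying them one step late, with zero input first, adds an error $O(h)=O(\varepsilon)$. This requires only the current and previous modes.

*Completeness.* Let $x^{(0)}$ have input $u^*$ with values in $\theta\mathcal U$. Define $x^{(\ell)}$ recursively. At the start $t$ of each level-$\ell$ block, apply (9) to $x^{(\ell-1)}(t)$. Then run $\Sigma$ from the resulting point $x'$ with input $u^*$ until the block ends. The choice of $c_1$ ensures that (9) applies again at the next level.

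We have $\|x^{(\ell)}-x^{(\ell-1)}\|\lesssim\varepsilon H_\ell$ throughout. If $H(t)=H_\ell$ for an interior time $t$, then $x^{(\ell-1)}$ is continuous at $t$. Hence $x^{(L)}$ jumps by $O(\varepsilon H(t))$ there.

Choose a mode $z_k$ with $\operatorname{dist}(z_k,x^{(L)}(t_k))\le\gamma h$. The connecting path has zero net time, so its $f_0$ contribution is $O(h^2)$. Therefore

$$z_k-x^{(L)}(t_k)=F(z_k)\mu_k+O(h^2),\qquad\|\mu_k\|\le\gamma h.$$

Let $u_k$ be the mean of $u^*$ on $[t_k,t_{k+1}]$ plus $(\mu_{k+1}-\mu_k)/h$. Then $u_k\in\mathcal U$ for small $\gamma$, and (10) holds for large $c_2$. This plan stays within $O(\varepsilon)$ of $x^{(0)}$.

Rescaling the precision by a constant gives faithful planners of size $O(\varepsilon^{-d-n/L})$ with $O(1/\varepsilon)$ steps, for all small $\varepsilon$. Since $L$ can be arbitrarily large, the theorem follows. ∎

### A.6 Proof of Lemma 3

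*Two close trajectories.* Suppose two admissible trajectories have outputs within $2\varepsilon$ on an interval. Under Assumption A, suppose also that its length is at least $T/4$. Put $\delta=\xi'-\xi$ and $\psi_j=\omega_j(\xi)\delta$. We claim that on this interval,

$$|\psi_j|\lesssim\varepsilon^{b_j},\qquad|\dot\psi_j|\lesssim\varepsilon^{a_j}.\tag{11}$$

Under Assumption B, we have $\|\delta\|\le2\varepsilon$ and velocities are bounded. For $j>m$, we also have $\omega_j(x)F(x)=0$, so $\omega_j(x)F(x')=O(\varepsilon)$. Differentiating $\psi_j$ gives (11).

Under Assumption A, observability gives $\delta^o,\dot\delta^o=O(\varepsilon)$. In chain $i$, subtract the response to the terms $E^i_k(y'-y)$. This response and its derivative are $O(\varepsilon)$. What remains is the vector of derivatives of a function $\phi$ with $|\phi|\lesssim\varepsilon$ and $|\phi^{(r_i)}|\lesssim1$. The Landau–Kolmogorov inequality on an interval gives $|\phi^{(k)}|\lesssim\varepsilon^{1-k/r_i}$ for $0\le k\le r_i$. The remaining coordinates and their derivatives are bounded. Hence, for every $e$,

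$$|\delta_e|\lesssim\varepsilon^{a(e)+\sigma(e)},\qquad|\dot\delta_e|\lesssim\varepsilon^{a(e)}.\tag{12}$$

Now $\omega_je\ne0$ implies $a_j\le a(e)$. By Lemma 1 i), $\omega_j$ is the $j$-th input coordinate for $j\le m$. This proves (11).

*The labels.* Under Assumption B, let $\bar\omega_j(t)$ be $\omega_j$ evaluated at the reference value of the current mode. Under Assumption A, let $\bar\omega_j=\omega_j$. Define $c(t,q)$ by

$$\bar\omega_j(t)\,c(t,q)=\max_{\pi}\ \inf_{x'}\ \bar\omega_j(t)\,\xi'(t),\qquad j=1,\dots,\nu.$$

The maximum is over plans $\pi$ that use $q$ at time $t$. The infimum is over admissible trajectories that follow $\pi$ on $[0,t]$.

Let $x$ follow the plan $q(\cdot)$, and fix $j$ and $t\le t'$ in $I$. Splice a maximizing plan for $(t,q(t))$ with the continuation of $q(\cdot)$. The result is a plan $\tilde\pi$. By soundness, some admissible $x^\sharp$ follows it on $[0,T]$.

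Let $x'$ be any admissible trajectory following $\tilde\pi$ on $[0,t']$. Then (11) holds for the pair $(x,x')$ on $[t,t']$. Under Assumption B this is immediate. Under Assumption A, add the estimates for $(x^\sharp,x')$ on $[0,t']$ and for $(x,x^\sharp)$ on $[t,T]$.

Let $\bar\eta_j=\bar\omega_j(c-\xi)$. Taking $t'=t$ gives $|\bar\eta_j(t)|\lesssim\varepsilon^{b_j}$. Under Assumption B, exchanging $\bar\omega_j$ and $\omega_j(\xi)$ on a vector of size $O(\varepsilon)$ costs $O(\varepsilon^2)$. For $t'>t$, (11) therefore gives

$$\bar\omega_j(t')(\xi'-\xi)(t')\ge\bar\omega_j(t)(\xi'-\xi)(t)-O\big(\varepsilon^{a_j}(t'-t+\varepsilon)\big).$$

The first term on the right is at least $\bar\eta_j(t)$, because $x'$ follows the maximizing plan on $[0,t]$. The infimum of the left side over $x'$ is at most $\bar\eta_j(t')$, because $\tilde\pi$ uses $q(t')$. This proves (5) for $\bar\eta_j$, and hence for $\eta_j$. ∎

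### A.7 Proof of Theorem 3

Fix a large $L$ such that every $Ls_j$ is an integer. Constants may depend on $L$. Enlarging $\varepsilon$ by a bounded factor, assume $\varepsilon=\Lambda^{-L}$ for an integer $\Lambda$. For $0\le\ell\le L$, set

$$H_\ell=\tfrac T4\Lambda^{-\ell},\qquad \rho_{j\ell}=\begin{cases}\varepsilon^{s_j},&j\le m,\\ \varepsilon^{a_j}\Lambda^{-\ell},&j>m,\end{cases}\qquad M_{\ell,\ell'}=\prod_j\max\Big\{1,\frac{\Lambda^{-\ell w_j}}{\rho_{j\ell'}}\Big\}.$$

Let $M_{0,-1}=1$ and $P_\ell=M_{\ell,\ell}/M_{\ell,\ell-1}$. Then $P_0=\prod_j\varepsilon^{-b_j}$. Every index contributes at least $1$ to $P_\ell$, and an index $j>m$ contributes $\Lambda$ whenever $1\le\ell\le Ls_j-1$. Hence

$$\prod_{\ell=0}^LP_\ell\ge\varepsilon^{-d+\nu/L}.\tag{13}$$

*Step 1: Nested cells.* An *$\ell$-box* is a set $\{z':|\omega_j(z)(z'-z)|\le O(\rho_{j\ell})\text{ for all }j\}$. Under Assumption A, partition $\mathbb R^\nu$ by the grid with sides $\rho_{j\ell}$ along $g_j$. Under Assumption B, first partition it into cubes of side $\varepsilon$, and use this grid in each cube with the frame frozen at its center. Level $-1$ consists of the whole space.

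These partitions are nested. Each level-$\ell$ cell lies in an $\ell$-box, and each $\ell$-box meets $O(1)$ cells. Under Assumption B, this holds because moving the frame by $O(\varepsilon)$ changes the coordinates of an $O(\varepsilon)$ vector by $O(\varepsilon^2)\lesssim\rho_{j\ell}$.

Let $Z_t=\{c(t,q):q\in\mathcal Q(t)\}$. Give each level-$\ell$ cell the weight

$$p_t^\ell(\text{cell})=\frac{|Z_t\cap\text{cell}|}{|Z_t\cap\text{parent cell}|},$$

with $0/0=0$. Weights within one parent sum to at most $1$. Write $p^\ell_t(z)$ for the weight of the cell containing $z$. Telescoping gives

$$\log|\mathcal Q(t)|\ge-\sum_{\ell=0}^L\log p^\ell_t(z)\qquad\text{for }z\in Z_t.\tag{14}$$

*Step 2: A random trajectory.* Under Assumption B, take a cube $\mathcal V\subseteq\theta\mathcal U$. Under Assumption A, we instead add perturbations in a small cube $\mathcal V$ to the core input $v$ of the trajectory with $u=0$. By Grönwall's inequality, all such perturbations are realized by inputs in $\theta\mathcal U$.

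Apply Lemma 4 with $\kappa=1/L$, and fix $\lambda\le L^{-2}$ with $\lambda T\le h_0$. The intervals $[iH_\ell/2,\,iH_\ell/2+\lambda H_\ell]$ are the level-$\ell$ *candidates*. A candidate is a *zone* if it meets no candidate of a coarser level. On each zone, apply an independent rescaled copy of $\tilde u$. Apply zero elsewhere.

By completeness, the resulting trajectory follows a plan. Select the first such plan in a fixed order, and let $c(t)\in Z_t$ be its label. This selection is measurable, since following a given plan is a closed condition.

Let $\mathcal T$ be any grid of step $H_L$ in $I$. For $t\in\mathcal T$, the window $[t-H_\ell,t]$ contains a level-$\ell$ candidate. The fraction of these windows that meet a coarser candidate is at most $L(2\lambda+O(1/\Lambda))$. For large $\Lambda$, all but a fraction $3/L$ of them therefore contain a level-$\ell$ zone.

*Step 3: Few error patterns.* Fix $\ell$ and split $\mathcal T$ into progressions of step $H_\ell$. Consider one progression $t_1<\dots<t_J$, where $J=2\Lambda^\ell$. Its *pattern* is the integer array $n_{jk}=\lfloor\eta_j(t_k)/\rho_{j\ell}\rfloor$.

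For $j\le m$, these integers are bounded. For $j>m$, (5) bounds both the range of $\eta_j(t_k)$ and the sum of its decreases by $O(\varepsilon^{a_j})$. The total variation obeys the same bound, so

$$|n_{j1}|+\sum_k|n_{j,k+1}-n_{jk}|\lesssim J.$$

The pattern thus belongs to a deterministic set of $e^{O(J)}$ arrays, all satisfying $|n_{jk}|\rho_{j\ell}\lesssim\varepsilon^{b_j}$.

*Step 4: One window.* Select one level-$\ell$ zone in each window of the progression that has one. Condition on the inputs in all other zones, and reveal the selected inputs in time order. Let $G_k$ be the event of Lemma 4 for window $k$, taken to be empty if that window has no zone.

The flow after the zone has Jacobian bounded below. Given the past, $\xi(t_k)$ therefore has density $O(\prod_jH_\ell^{-w_j})$ on $G_k$. We claim that:

(a) the probability that $G_k$ occurs and $\xi(t_k)$ lies in a given $\ell$-box is $O(1/M_{\ell,\ell})$;

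(b) for $\ell\ge1$, the possible values of $\xi(t_k)$ are covered by $O(M_{\ell,\ell-1})$ boxes of level $\ell-1$.

For $\ell=0$, (a) is the density bound. Suppose $\ell\ge1$. Under Assumption A, the possible values lie in a box with sides $O(H_\ell^{w_j})$ along $g_j$. Both claims follow by intersecting and subdividing this box. Under Assumption B, (F1) gives such a box in the chart $\Phi_{\xi(t_k-H_\ell)}(H_\ell,\cdot)$. There, the differential of the chart agrees with the frame up to $O(H_\ell)$. The chart and frame coordinates of an $O(\varepsilon)$ displacement thus differ by $O(\varepsilon H_\ell)\lesssim\rho_{j\ell}$, and the same calculation applies.

Now fix a pattern $n$. Let $\tilde p_k$ be the largest weight $p^\ell_{t_k}$ of a cell that meets

$$\Big\{\xi(t_k)+\sum_j(n_{jk}+\mu_j)\rho_{j\ell}\,g_j(\xi(t_k)):\ \mu\in[0,1]^\nu\Big\}.$$

By the frame comparison in Step 1, this set meets a given cell only if $\xi(t_k)$ lies in a fixed $\ell$-box. By (b) and the same comparison, all cells that it can meet belong to $O(M_{\ell,\ell-1})$ parents. Summing weights within these parents and using (a), we obtain

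$$\mathbb E[\,\mathbf 1_{G_k}\tilde p_k\mid\text{past}\,]\lesssim1/P_\ell.$$

*Step 5: All windows and scales.* Let $W_n=\prod_{k:\,G_k\text{ occurs}}P_\ell\tilde p_k$. Iterated conditioning gives $\mathbb EW_n\le e^{O(J)}$. By Step 3, $\mathbb E\sum_nW_n\le e^{O(J)}$ as well.

For the realized pattern, $\tilde p_k\ge p^\ell_{t_k}(c(t_k))$. Since all weights are at most $1$,

$$\sum_nW_n\ge\prod_kP_\ell^{\mathbf 1_{G_k}}\,p^\ell_{t_k}(c(t_k)).$$

Jensen's inequality now gives

$$\sum_k\mathbb E\big[-\log p^\ell_{t_k}(c(t_k))\big]\ge\sum_k\Pr(G_k)\log P_\ell-O(J).$$

Averaged over all progressions, $\Pr(G_k)$ is at least $1-4/L$. Sum over progressions and levels, and apply (13) and (14):

$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\log|\mathcal Q(t)|\ge\Big(1-\frac4L\Big)\Big(d-\frac\nu L\Big)\log\frac1\varepsilon-O(1).\tag{15}$$

Since $L$ can be arbitrarily large, this proves the bound on $N$.

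*Step 6: Total size.* Average (15) over the offset of $\mathcal T$ and apply Jensen's inequality again. The total size $S$ of the planner satisfies

$$S\ge T_H^{-1}\int_I|\mathcal Q(t)|\,\mathrm dt\ge T_H^{-1}\varepsilon^{-d+o(1)}.$$

Choose $j\le m$ with $s_j=s$. Divide $[0,T]$ into intervals of length $c_3\varepsilon^s$, and on each one apply one of two fixed opposite values from $\mathcal V$ in channel $j$. Two such trajectories agree until the first interval on which their signs differ. At its end, $|\psi_j|$ is at least a fixed multiple of $c_3\varepsilon^s$. For large $c_3$, (11) prevents them from following the same plan.

Counting plans gives $\lceil T/T_H\rceil\log S\gtrsim\varepsilon^{-s}$. Thus either $S\ge\varepsilon^{-d-s}$, or $T_H^{-1}\gtrsim\varepsilon^{-s}/\log(1/\varepsilon)$. The claim follows in both cases. ∎

### A.8 Proof of Corollary 1

The upper bound is Theorem 1 with $\theta_*=1$. For the lower bound, use the linear normal form with one chain and $\dot\zeta=A_\zeta\zeta+E_\zeta y$.

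Suppose two plans of a single-layer planner share a mode at time $t\le3T/4$. Splice the past of the first with the future of the second. On $[t,T]$, the spliced plan and the second plan apply the same input, and their outputs differ by at most $2\varepsilon$. By observability, the two executed states at time $t$ differ by $O(\varepsilon)$.

Append to each mode's reference the $\zeta$-trajectory of one plan through it. The resulting planner is sound on $[0,3T/4]$ for the output $(y,\zeta)$, with precision $O(\varepsilon)$. It is also complete, because close outputs drive close $\zeta$-trajectories from the common initial state.

The extended system has the form (1) with $\xi^o=\zeta$. Its additional directions have $a_j=1$ and $w_j=r+1,\dots,n$. Its planning dimension is therefore $d'$, and Theorem 3 applies. ∎

### A.9 Proof of Proposition 1

Constants here are independent of $\theta$. Suppose two trajectories follow plans that share a mode at $T/2$. Splice the plans and apply (12) on both halves of the mission. The two values of $y^{(k)}(T/2)$ then differ by $O(\varepsilon^{1-k/r})$. The states reachable at $T/2$ with inputs in $\theta\mathcal U$ contain a cube of side proportional to $\theta$. Packing this cube proves the lower bound.

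For the upper bound, let $T_H=h=\varepsilon^{1/r}$, and round $y^{(k)}$ to the grid $\gamma h^{r-k}\mathbb Z^p$. Keep the grid points obtained by rounding states reachable with inputs in $\theta\mathcal U$. Their number has the claimed order.

A mode is a pair of these points that can be joined in time $h$ with inputs in $\mathcal U$. Its reference is the output of one connecting trajectory. Plans are concatenations starting at $0$, so they are exactly executable. By scaling, each point begins $O(1)$ modes. The same scaling shows that the rounding errors at both ends of a segment can be corrected by an additional input of size $O(\gamma)\le1/2$. Every trajectory with inputs in $\theta\mathcal U$ therefore rounds to a plan, and the outputs differ by $O(h^r)=O(\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. ∎
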